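\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\lo}{\underline\theta}
\newcommand{\hi}{\bar\theta}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Causal Bounds for Dynamic Treatment Regimes with Simple
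Confounders:\\ A Two-Bit Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\emergencystretch}{2em}
\maketitle

\begin{abstract}
\citet{AF2026} give sharp bounds on the value of a deterministic dynamic
treatment regime when states are finite and each stage has a fresh
unmeasured confounder, independent of the current state. We determine how
far these bounds can be improved, for outcomes in $[0,1]$, by assuming that
the confounders are simple. Limiting each confounder to two bits of entropy
never changes the bounds. For every smaller limit there are problems in which
the original interval tends to $[0,1]$, while the new sharp interval shrinks
to a point, exponentially fast in the horizon $T$. If each confounder takes at
most $k$ values, the largest possible improvement has exact order
$\min\{1,\sqrt T\,2^{-k}\}$ when propensities lie in $[\rho,1-\rho]$ for a fixed
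$\rho\in(0,1/4]$. Without this overlap condition, it passes from nearly one to
nearly zero at $k=\log_2T-O(\log\log T)$. These examples use the structural
restrictions on next states that the model allows. Finally, for any class of
discrete confounder laws, with the law free to vary between stages, either
cellwise backward induction is sharp on all rational inputs, or it is NP-hard
to tell whether the sharp bound is close to zero or close to one. The second
case holds for every $k\geq2$ and for every entropy limit strictly between
zero and two bits.
\end{abstract}

\section{Introduction}\label{sec:intro}

A dynamic treatment regime $d=(d_0,\ldots,d_{T-1})$ prescribes the treatment
$d_t(S_t)$ when the state at stage $t$ is $S_t$. Its value is
\[
V^d=\E[Y^d],
\]
the mean outcome if everyone were treated according to $d$. In the absence of
unmeasured confounding, the g-formula of \citet{Robins1986} identifies $V^d$
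under positivity. \citet{AF2026} allow \emph{contemporaneous} confounding, in
which a fresh latent variable $U_t$ affects the treatment $A_t$ and the next
state $S_{t+1}$. They attach the bounds of \citet{Manski1990} to each
transition, combine them by backward induction, and prove that the resulting
interval $[\lo,\hi]$ is sharp.

\noindent Their model leaves the range of $U_t$ unspecified, and the confounder
in their sharpness proof has a separate coordinate for every state. The
confounders that motivate the model, such as a symptom flare, are far simpler.
This paper asks how much is gained by assuming so. We restrict only the
marginal law of $U_t$, and leave the strength of its effects unrestricted.

\noindent At a single state, a binary confounder already attains Manski's
bounds. To do so, however, its prevalence may have to be matched to the
treatment propensity at that state. Since $U_t$ is independent of $S_t$, one
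law must serve all states at once. What matters is therefore how densely the
probabilities of events determined by $U_t$ fill the unit interval. We call
the largest gap between these probabilities the \emph{mesh} of the law. For
finite state spaces and outcomes in $[0,1]$, we obtain three results.

\begin{enumerate}[label=(\roman*)]
\item \emph{All or nothing} (Theorem~\ref{thm:all}). If a class of discrete
confounder laws contains laws of arbitrarily small mesh, restricting to it
never changes $[\lo,\hi]$. Otherwise there are problems in which the
restriction turns an almost vacuous interval into an almost degenerate one.
For the restriction $H(U_t)\leq h$, the change occurs at exactly $h=2$ bits.

\item \emph{The number of levels} (Theorem~\ref{thm:levels}). Suppose that each
$U_t$ takes at most $k$ values. Over problems with propensities in
$[\rho,1-\rho]$, for fixed $\rho\in(0,1/4]$, the largest improvement of an
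endpoint is $\Theta(\min\{1,\sqrt T\,2^{-k}\})$. The critical number of levels
is thus $\frac12\log_2T$, however many states there are. Without overlap it is
$\log_2T-O(\log\log T)$.

\item \emph{The limit of backward induction} (Theorem~\ref{thm:hard}). Let the
law of $U_t$ range over a fixed class, separately at each stage. If cellwise
backward induction fails to be sharp on even one rational input, then it is
NP-hard to distinguish a sharp upper bound near $0$ from one near $1$. This
happens already for a binary confounder of unknown prevalence. On the entropy
scale, the recursion is always sharp only for $h=0$, where there is no
confounding, and for $h\geq2$, where it returns $[\lo,\hi]$.
\end{enumerate}

\noindent The lower bounds are worst-case statements, and their constructions
use the structural successor sets of \citet{AF2026}. Without such sets, $k$
levels can still give near point identification when overlap is poor
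(Proposition~\ref{prop:survival}). With overlap and without such sets, the
improvement is $O(2^{-k})$ at every horizon (Remark~\ref{rem:contract}).

\paragraph{Related work.}
The closest sequential model is that of \citet{BrunsSmith2021}. Following
\citet{RosenbaumRubin1983}, he takes a fresh binary confounder of specified
prevalence, limits its effects by sensitivity parameters, and applies robust
dynamic programming \citep{Iyengar2005,NilimElGhaoui2005}. He appeals to
\citet{DingVanderWeele2016} for the reduction to two levels. Our results show
that, in the model without sensitivity parameters, no fixed number of levels
suffices, even if one optimizes over their probabilities.
\citet{BrunsSmithZhou2023} let the confounder's law depend on the state, which
removes the effect studied here (Remark~\ref{rem:dependent}). Bellman equations
with Manski-type bounds and unrestricted confounders also appear in
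\citet{ZhangBareinboim}.

\noindent Simple confounders have been studied for a single treatment.
\citet{Jiang2023} bound causal effects under an entropy constraint. For a given
observed law with binary treatment or outcome, they find the entropy below
which their bounds improve on the classical ones. \citet{LiPearl2022} assume
that the confounder's marginal law is known, and \citet{JunZincenko2026}
develop a sensitivity analysis for discrete confounders. Our thresholds are
uniform over observed laws. They come from sharing one confounder law among
many states, and from the accumulation of small losses over stages.

\noindent The arithmetic that we need is classical. The description of gaps
between subset sums goes back to \citet{Kakeya1914}. That one geometric
variable, with two bits of entropy, can generate every Bernoulli variable is
the idea behind \citet{KnuthYao1976} and the minimum-entropy couplings of
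\citet{Li2021}. Lemma~\ref{lem:mesh} records these ideas in the form needed
here. Our contribution is their consequences for identification, and the
examples showing that those consequences are tight.

\noindent Robust policy evaluation is hard for general non-rectangular
ambiguity sets given as part of the input \citep{Wiesemann2013}. In our setting
the restriction is fixed in advance, and we show that every restriction that
breaks the recursion leads to hardness. The last step of our reduction, which
repeatedly tests a random clause, is borrowed from work on partially observed
decision processes \citep{PapadimitriouTsitsiklis1987,Lusena2001}.

\paragraph{Organization.}
Section~\ref{sec:model} states the model. Section~\ref{sec:local} derives the
local feasible sets for a given confounder law. Section~\ref{sec:bounds} proves
the entropy and cardinality thresholds, and Section~\ref{sec:hard} treats
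computation. Section~\ref{sec:example} revisits the biomarker example of
\citet{AF2026}, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:hard} contains the proof of Theorem~\ref{thm:hard}.

\section{Causal Model}\label{sec:model}

\subsection{Variables, Cells, and the Unrestricted Bounds}

The states $S_t\in\cS_t$ and the treatments $A_t$ take finitely many values. We
consider structural causal models (SCMs) of the form
\begin{equation}\label{eq:scm}
A_t=f_t^A(S_t,U_t,\varepsilon_t^A),\qquad
S_{t+1}=f_{t+1}^S(S_t,A_t,U_t,\varepsilon_{t+1}^S),\qquad 0\leq t<T,
\end{equation}
where $S_0$ and all the variables $U_t,\varepsilon_t^A,\varepsilon_{t+1}^S$ are
mutually independent. The outcome is $Y=y(S_T)\in[0,1]$. A deterministic regime
$d$ acts by replacing each treatment equation with $A_t=d_t(S_t)$.

\noindent A graph $G$ declares some stages \emph{confounded}. At any other
stage, $U_t$ enters at most one of the two equations, so we absorb it into the
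private noise and take it to be constant. Nonempty \emph{successor sets}
$\cS_{t+1}(s,a)\subseteq\cS_{t+1}$ list the values that $f^S_{t+1}(s,a,\cdot,\cdot)$
may take. An SCM is \emph{admissible} if it obeys these restrictions and
generates the known observational law $P$.

\noindent An \emph{instance} consists of the spaces, $G$, the successor sets,
$P$, $d$ and $y$, and is required to have an admissible SCM. Its
\emph{identified set} $\cI$ is the set of laws of $(S_0,\ldots,S_T)$ under $d$
in admissible SCMs. We write $\lo$ and $\hi$ for the infimum and supremum of
$\E[Y]$ over $\cI$.

\begin{definition}[Cells and overlap]
A \emph{cell} is a pair $c=(Z,\pi)$, where $\pi$ is a subprobability vector on
a finite set $Z$. Its \emph{missing mass} is $\eta=1-\pi(Z)$. The cell
$c_{t,s}$ of an instance has
\[
Z=\cS_{t+1}(s,d_t(s)),\qquad
\pi(z)=P(A_t=d_t(s),\,S_{t+1}=z\mid S_t=s),
\]
with $\pi=0$ if $P(S_t=s)=0$. The instance has \emph{overlap}
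$\rho\in(0,1/2]$ if $\rho\leq\eta\leq1-\rho$ at all its cells.
\end{definition}

\noindent Let $\Delta(Z)$ be the probability simplex on $Z$, and put
$\bar\pi=\pi/(1-\eta)$ when $\eta<1$. We use the following result.

\begin{theorem}[{\citealp[Theorem~3.8]{AF2026}}]\label{thm:AF}
The set $\cI$ consists of all Markov laws with initial law $P(S_0)$ whose
transition at $(t,s)$ has the following form, in terms of the cell $c_{t,s}$.
If stage $t$ is confounded or $\eta=1$, it is $\pi+\eta\nu$ for some
$\nu\in\Delta(Z)$. Otherwise it is $\bar\pi$.
\end{theorem}

\subsection{Restrictions on the Confounder}

\begin{definition}[Confounder class]
A \emph{confounder class} $\cU$ is a nonempty set of probability laws on
$\N=\{1,2,\ldots\}$. We define $\cI_\cU$, $\lo_\cU$ and $\hi_\cU$ as above,
using only those admissible SCMs in which the law of $U_t$ belongs to $\cU$ at
every confounded stage.
\end{definition}

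\noindent The law may differ between stages, and the private noises are
unrestricted. The labels of the confounder's values play no role, so we list
the masses of a law $p$ in the order $p_1\geq p_2\geq\cdots$. Our main examples
are
\[
\cK_k=\{p:\ p\text{ has at most }k\text{ atoms}\},\qquad
\cH_h=\{p:\ H(p)\leq h\},
\]
where $H$ is Shannon entropy in bits and $h\geq0$. Replacing $y$ by $1-y$
exchanges upper and lower bounds, so we often discuss only the upper one.

\section{Local Feasible Sets}\label{sec:local}

\subsection{Feasible Sets for a Given Confounder Law}

For a law $p$ and a cell $c=(Z,\pi)$, define
\begin{equation}\label{eq:local}
\cQ_p(c)=\Bigl\{\sum_up_u\kappa_u:\ a_u\in[0,1],\ \kappa_u\in\Delta(Z),\
\sum_up_ua_u\kappa_u=\pi\Bigr\}.
\end{equation}
Here $a_u$ is the probability of receiving the regime's treatment when $U_t=u$,
and $\kappa_u$ is the next-state law under that treatment. The constraint
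implies $\sum_up_u(1-a_u)=\eta$. For every $p$, the set $\cQ_p(c)$ equals
$\{\pi\}$ if $\eta=0$ and $\Delta(Z)$ if $\eta=1$. If $p$ is a point mass and
$\eta<1$, it equals $\{\bar\pi\}$.

\begin{proposition}\label{prop:rep}
A law belongs to $\cI_\cU$ if and only if it arises as follows. Choose
$p^t\in\cU$ at each confounded stage, and let $p^t$ be a point mass at the other
stages. Choose $q_t(\cdot\mid s)\in\cQ_{p^t}(c_{t,s})$ for every $(t,s)$. Form
the Markov law with these transitions and initial law $P(S_0)$.
\end{proposition}

\begin{proof}
Take an admissible SCM in which $U_t$ has law $p^t$. Let $a_u$ be the
probability that $f^A_t(s,u,\varepsilon^A_t)=d_t(s)$, and let $\kappa_u$ be the
law of $f^S_{t+1}(s,d_t(s),u,\varepsilon^S_{t+1})$. The variables
$S_t,U_t,\varepsilon^A_t,\varepsilon^S_{t+1}$ are independent, so
$\sum_up^t_ua_u\kappa_u=\pi$ whenever $P(S_t=s)>0$. If $P(S_t=s)=0$, replace
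$a_u$ by $0$. Under $d$, the states form a Markov chain with transitions
$\sum_up^t_u\kappa_u$, because the noise at each stage is fresh.

Conversely, take $(a_u,\kappa_u)$ representing $q_t(\cdot\mid s)$, and draw
$U_t\sim p^t$. At state $s$, given $U_t=u$, use private noise to assign $d_t(s)$
with probability $a_u$. Otherwise draw the treatment from
$P(A_t\mid S_t=s,A_t\neq d_t(s))$. (If $P(S_t=s)=0$, any treatment mechanism
will do.) With independent private noise, draw the next state from $\kappa_u$
under $d_t(s)$, and from $P(S_{t+1}\mid s,a)$ under any other observed
treatment $a$. In the remaining cases use any permitted successor. This
reproduces $P(A_t,S_{t+1}\mid S_t=s)$ at all states of positive probability.
Since $P$ comes from an admissible SCM, its transitions respect the successor
sets, and it factorizes as $P(s_0)\prod_tP(a_t,s_{t+1}\mid s_t)$. Induction on
$t$ now shows that the new SCM generates $P$. Its transitions under $d$ are the
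chosen ones.
\end{proof}

\noindent Thus the states at a given stage are linked only through $p^t$. The
\emph{subset sums} of $p$ are the numbers $p(B)$, $B\subseteq\N$. They form a
compact set, being a continuous image of $\{0,1\}^\N$. We may therefore define
\[
\fl{\eta}{p}=\max\{p(B):\ p(B)\leq\eta\},\qquad 0\leq\eta\leq1.
\]

\begin{lemma}[Usable missing mass]\label{lem:floor}
Let $c$ be a cell with $\eta<1$, and put $b=\fl{\eta}{p}$.
\begin{enumerate}[label=(\alph*)]
\item For every $\nu\in\Delta(Z)$, we have $(1-b)\bar\pi+b\nu\in\cQ_p(c)$.
\item Every $q\in\cQ_p(c)$ gives mass at most $b$ to $\{z:\pi(z)=0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), choose $B$ with $p(B)=b$. Set $(a_u,\kappa_u)=(0,\nu)$ on $B$, and
$(a_u,\kappa_u)=((1-\eta)/(1-b),\bar\pi)$ off $B$. For (b), if $p_ua_u>0$ then
$\kappa_u$ vanishes on $\{\pi=0\}$. So the mass in question is at most
$p(\{u:a_u=0\})$, which is a subset sum not exceeding $\eta$.
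\end{proof}

\begin{remark}\label{rem:dependent}
For the two-point law with masses $\eta$ and $1-\eta$, part (a) gives the whole
Manski set. If the law of $U_t$ were allowed to depend on $S_t$, binary
confounders would therefore generate all of $\cI$. The improvements below rest
on the independence of $U_t$ and $S_t$ assumed by \citet{AF2026}.
\end{remark}

\noindent Linear functions can be minimized over $\cQ_p(c)$ explicitly. We use
the formula in Section~\ref{sec:example}. For $v\in\mathbb R^Z$ and
$0<m\leq1-\eta$, let
\[
\lambda(m)=\min\{\ip{\sigma}{v}/m:\ 0\leq\sigma\leq\pi,\ \sigma(Z)=m\}.
\]
This is the mean of $v$ over the lowest mass $m$ of $\pi$, and it is
nondecreasing in $m$.

\begin{proposition}[Sharp local bound]\label{prop:formula}
Let $\eta<1$ and $v_*=\min_Zv$. Then
$\inf_{q\in\cQ_p(c)}\ip qv=\ip\pi v+\eta v_*+\Lambda$, where
\begin{equation}\label{eq:formula}
\Lambda=\inf_{\substack{B\subseteq B'\\ p(B)\leq\eta<p(B')}}
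\bigl(\eta-p(B)\bigr)\bigl(\lambda(p(B')-\eta)-v_*\bigr).
\end{equation}
\end{proposition}

\begin{proof}
For $q$ as in \eqref{eq:local}, put $f_u=\ip{\kappa_u}{v}\geq v_*$. Then
$\ip qv=\ip\pi v+\eta v_*+D$, where $D=\sum_up_u(1-a_u)(f_u-v_*)\geq0$.

Let $\xi=\inf\{x:p(f\leq x)>\eta\}$, $B=\{f<\xi\}$ and $B'=\{f\leq\xi\}$. Then
$p(B)\leq\eta\leq p(B')$. If $p(B')=\eta$, the pair $(B',\N)$ shows that
$\Lambda=0\leq D$. Otherwise, the measure $\sum_{u\in B'}p_ua_u\kappa_u\leq\pi$
has mass at least $p(B')-\eta>0$, and the mean of $v$ under it is at most
$\xi$. Hence $\lambda(p(B')-\eta)\leq\xi$. The weights $p_u(1-a_u)$ outside $B$
total at least $\eta-p(B)$, so $D\geq(\eta-p(B))(\xi-v_*)\geq\Lambda$.

Conversely, take a pair in \eqref{eq:formula} with masses $b,b'$, and let
$\sigma$ attain $\lambda(b'-\eta)$. On $B$, let $a_u=0$ and let $\kappa_u$ be a
point mass at a minimizer of $v$. On $B'\setminus B$, let
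$a_u=(b'-\eta)/(b'-b)$ and $\kappa_u=\sigma/(b'-\eta)$. Off $B'$, if $b'<1$,
let $a_u=1$ and $\kappa_u=(\pi-\sigma)/(1-b')$. This choice is feasible and has
$D=(\eta-b)(\lambda(b'-\eta)-v_*)$.
\end{proof}

\subsection{The Mesh of a Confounder Class}

\begin{definition}[Mesh]
The \emph{mesh} of a law is $g(p)=\sup_{0\leq\eta\leq1}(\eta-\fl\eta p)$. The
mesh of a class is $g(\cU)=\inf_{p\in\cU}g(p)$.
\end{definition}

\begin{lemma}\label{lem:mesh}
Write $\tau_i=\sum_{j>i}p_j$, so that $\tau_0=1$.
\begin{enumerate}[label=(\alph*)]
\item If $p_i>\tau_i$, no subset sum lies in $(\tau_i,p_i)$. Moreover,
$g(p)=\sup_{i\geq1}(p_i-\tau_i)$.
\item $g(\cK_k)=1/(2^k-1)$.
\item The law $p_i=2^{-i}$ has mesh $0$ and entropy $2$. Every law satisfies
$H(p)\geq2-7\sqrt{g(p)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A set that meets $\{1,\ldots,i\}$ has mass at least $p_i$, and any other set
has mass at most $\tau_i$. This proves the first claim and the inequality
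$g(p)\geq\sup_i(p_i-\tau_i)$. The supremum is nonnegative because its terms tend
to $0$. For the reverse inequality, start from $\eta$ and subtract
$p_1,p_2,\ldots$ in turn, skipping each mass that exceeds the current
remainder. If no index or infinitely many indices are skipped, the final
remainder is $0$. If the last skipped index is $i$, it is less than
$p_i-\tau_i$.

(b) By (a), $\tau_{i-1}+g(p)\leq2(\tau_i+g(p))$. If $\tau_k=0$, this gives
$1+g(p)\leq2^kg(p)$. Equality holds for $p_i=2^{k-i}/(2^k-1)$, $1\leq i\leq k$.

(c) The geometric law has $p_i=\tau_i$ and entropy $\sum_ii2^{-i}=2$. The binary
entropy function satisfies $H_b(x)\geq2\min\{x,1-x\}$. By the chain rule,
\[
H(p)=\sum_{i:\,\tau_{i-1}>0}\tau_{i-1}H_b(p_i/\tau_{i-1})
\geq2\sum_i\min\{p_i,\tau_i\}=2-2\sum_i(p_i-\tau_i)_+ .
\]
Whenever $p_i>\tau_i$, we have $\tau_i<\tau_{i-1}/2$. Hence the $j$th positive
term of the last sum is at most
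$\min\{g(p),2^{1-j}\}\leq\sqrt{g(p)}\,2^{(1-j)/2}$. These bounds add up to
$(2+\sqrt2)\sqrt{g(p)}\leq\frac72\sqrt{g(p)}$.
\end{proof}

\section{Causal Bounds under a Restricted Confounder}\label{sec:bounds}

\subsection{Limits on the Improvement}

\begin{theorem}[Approximation of the identified set]\label{thm:approx}
Fix an instance, a class $\cU$ and $p\in\cU$. Every $Q\in\cI$ is within total
variation distance $Tg(p)$ of some $Q'\in\cI_\cU$. Under overlap $\rho$, the
distance is also at most $g(p)\sqrt{T/\rho}$. Consequently
\[
0\leq\hi-\hi_\cU\leq Tg(\cU),
\qquad\text{and under overlap $\rho$,}\qquad
\hi-\hi_\cU\leq g(\cU)\sqrt{T/\rho}.
\]
\end{theorem}

\begin{proof}
At a confounded cell with $\eta<1$, Theorem~\ref{thm:AF} writes the transition
of $Q$ as $q=(1-\eta)\bar\pi+\eta\nu$. Replace it by $q'=(1-b)\bar\pi+b\nu$,
where $b=\fl\eta p$, and keep all other transitions. By
Lemma~\ref{lem:floor}(a) and Proposition~\ref{prop:rep}, the resulting law $Q'$
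lies in $\cI_\cU$. Each transition moves by at most $\eta-b\leq g(p)$ in total
variation. Coupling the two chains stage by stage gives the first bound.

The laws $q'$ and $q$ are the images of Bernoulli laws with means $b$ and $\eta$
under the same channel. Data processing and the $\chi^2$ bound on relative
entropy give, under overlap,
\[
\mathrm{KL}(q'\,\|\,q)\leq\frac{(\eta-b)^2}{\eta(1-\eta)}\leq\frac{2g(p)^2}{\rho}.
\]
The chain rule yields $\mathrm{KL}(Q'\|Q)\leq2Tg(p)^2/\rho$, and Pinsker's
inequality gives the second bound. Finally, use $Y\in[0,1]$ and take the infimum
over $p\in\cU$.
\end{proof}

\subsection{Amplification and the Two-Bit Threshold}\label{subsec:program}

Our lower bounds use a common type of instance. Fix finitely many cells
$c_j=(Z_j,\pi_j)$ with missing masses $0<\eta_j<1$. A \emph{program} with $R$
rounds has a finite memory $x$, an initial law for $(x,j)$, and update kernels
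$\Gamma_1,\ldots,\Gamma_R$. In round $r$, cell $c_j$ returns a value
$z\in Z_j$, and the next pair $(x',j')$ is drawn from
$\Gamma_r(\cdot\mid x,j,z)$. The outcome is a function of the final memory.

\noindent A program defines an instance with treatments $\{0,1\}$, the regime
$d\equiv1$, and two stages per round.
\begin{itemize}
\item The first stage is confounded. From $(x,j)$, the successor set under
either treatment is $\{(x,j,z):z\in Z_j\}$. Under $P$, treatment $1$ and value
$z$ occur with probability $\pi_j(z)$. Treatment $0$ and value $z$ occur with
probability $\eta_j/|Z_j|$.
\item The second stage is unconfounded. Treatment is a fair coin, and the next
state is drawn from $\Gamma_r$ regardless of treatment.
\end{itemize}
We keep only the states of positive probability under $P$. If $(x,j)$ is kept,
then so is every $(x,j,z)$, because treatment $0$ can lead to it. The instance
has overlap $\min_j\min\{\eta_j,1-\eta_j\}$. By Proposition~\ref{prop:rep}, a
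law in $\cI_\cU$ is specified by one $p^r\in\cU$ for each round and, for each
$(x,j)$ in that round, a law in $\cQ_{p^r}(c_j)$ for $z$. For a given horizon
$T\geq2$ we take $R=\lfloor T/2\rfloor\geq T/3$. If $T$ is odd, we append an
unconfounded stage with a fair-coin treatment that leaves the state unchanged.

\noindent We will use a standard comparison. Suppose that each of a sequence of
trials succeeds with conditional probability at most $s_r$, given the earlier
results, where the $s_r$ are constants. Then the number of successes is
stochastically at most a sum of independent Bernoulli variables with means
$s_r$.

\begin{lemma}[Counter]\label{lem:counter}
Let $w$ be a probability vector on finitely many numbers $\eta_j\in(0,1)$, and
let $\mu=\sum_jw_j\eta_j$. Suppose that $\delta>0$ satisfies
\begin{equation}\label{eq:deficit}
\sum_jw_j\bigl(\eta_j-\fl{\eta_j}{p}\bigr)\geq\delta
\qquad\text{for every }p\in\cU.
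\end{equation}
There is a program with $R$ rounds, missing masses $\eta_j$, and memory in
$\{-R,\ldots,R\}$, whose final memory $X$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Some law in $\cI$ has $X\sim\Bin(R,\mu)$, and another has
$-X\sim\Bin(R,\mu)$.
\item Under every law in $\cI_\cU$, $|X|$ is stochastically at most
$\Bin(R,\mu-\delta)$.
\item Let $\beta=\exp(-R\delta^2/(8\mu))$. For one outcome function,
$\hi-\hi_\cU\geq1-2\beta$. For another, $\lo\leq\beta$, $\hi\geq1-\beta$ and
$[\lo_\cU,\hi_\cU]\subseteq[\frac12-\beta,\frac12+\beta]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_j=\{-1,0,1\}$, and let $\pi_j$ put mass $1-\eta_j$ at $0$ and none
elsewhere. The memory starts at $0$ and is updated by $x'=x+z$. The index $j$ is
drawn afresh from $w$ for every round.

For (a), apply Theorem~\ref{thm:AF}, sending all the missing mass to $z=1$, or
all of it to $z=-1$. For (b), condition on the history before $j$ is drawn. By
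Lemma~\ref{lem:floor}(b), the probability that $z\neq0$ in round $r$ is at most
$\sum_jw_j\fl{\eta_j}{p^r}\leq\mu-\delta$.

For (c), put $x^*=R(\mu-\delta/2)>0$. The Chernoff and Bernstein inequalities
give
\[
\Pr\{\Bin(R,\mu)<x^*\}\leq\beta,\qquad
\Pr\{\Bin(R,\mu-\delta)\geq x^*\}\leq\beta.
\]
The first outcome function is the indicator of $X\geq x^*$. The second equals
$1$ if $X\geq x^*$, equals $0$ if $X\leq-x^*$, and equals $1/2$ otherwise.
\end{proof}

\begin{theorem}[All or nothing]\label{thm:all}
Let $\cU$ be any confounder class.
\begin{enumerate}[label=(\alph*)]
\item If $g(\cU)=0$, then $[\lo_\cU,\hi_\cU]=[\lo,\hi]$ for every instance.
\item If $g(\cU)>0$, there are constants $\alpha,\rho>0$ with the following
property. For every $T\geq2$, some instance with horizon $T$, binary treatment,
overlap $\rho$ and $O(T)$ states per stage satisfies
\[
\lo\leq e^{-\alpha T},\qquad \hi\geq1-e^{-\alpha T},\qquad
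[\lo_\cU,\hi_\cU]\subseteq
\bigl[\tfrac12-e^{-\alpha T},\tfrac12+e^{-\alpha T}\bigr].
\]
All the constants depend only on $g(\cU)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:approx}. For (b), write $g=g(\cU)$ and
$N=\lceil2/g\rceil\geq2$. Let $w$ be uniform on $\eta_j=j/N$, $1\leq j<N$. Fix
$p\in\cU$. The supremum in Lemma~\ref{lem:mesh}(a) is positive and its terms
tend to zero, so it is attained. Hence some interval $(\tau_i,p_i)$ of length at
least $g$ contains no subset sum. Its part $[\tau_i+g/2,p_i)$ contains some
$\eta_j$, and for this index $\eta_j-\fl{\eta_j}p\geq g/2$. Thus
\eqref{eq:deficit} holds with $\delta=g/(2N)$. Apply
Lemma~\ref{lem:counter}(c), with $\alpha=\delta^2/24$ and $\rho=1/N$.
\end{proof}

\begin{corollary}[The two-bit threshold]\label{cor:bits}
If $h\geq2$, then $\cI_{\cH_h}=\cI$ for every instance. If $h<2$, then
Theorem~\ref{thm:all}(b) applies to $\cH_h$.
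\end{corollary}

\begin{proof}
For $h\geq2$, use the geometric law in Theorem~\ref{thm:approx}. For $h<2$,
Lemma~\ref{lem:mesh}(c) gives $g(\cH_h)\geq(2-h)^2/49$.
\end{proof}

\noindent Infinite support is not essential for the first assertion. In a given
instance, the mechanisms use $U_t$ only through the indicators of finitely many
sets. The vector of these indicators is a finite-valued confounder with entropy
at most two bits. Since the assertion holds for every regime, a two-bit limit
also leaves the maximin regimes of \citet{AF2026} unchanged.

\subsection{The Number of Confounder Levels}

Let $\Phi(k,T)$ be the supremum of $\hi-\hi_{\cK_k}$ over all instances with
horizon $T$. Let $\Phi_\rho(k,T)$ be the supremum over those with overlap
$\rho$.

\begin{theorem}[Largest improvement from $k$ levels]\label{thm:levels}
Let $k,T\geq2$ and $0<\rho\leq1/4$.
\begin{enumerate}[label=(\alph*)]
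\item With overlap,
\[
\frac1{150}\min\{1,\sqrt T\,2^{-k}\}\ \leq\ \Phi_\rho(k,T)\ \leq\
\min\Bigl\{1,\frac{\sqrt{T/\rho}}{2^k-1}\Bigr\},
\]
and also $\Phi_\rho(k,T)\geq1-2\exp(-T4^{-k}/1152)$.
\item In general,
\[
1-2\exp\Bigl(-\frac{T}{144\,k^32^k}\Bigr)\ \leq\ \Phi(k,T)\ \leq\ \frac T{2^k-1}.
\]
\end{enumerate}
\end{theorem}

\noindent Thus $\Phi_\rho\to0$ when $k-\frac12\log_2T\to+\infty$, and
$\Phi_\rho\to1$ when $k-\frac12\log_2T\to-\infty$. Without overlap, $\Phi\to0$
when $k-\log_2T\to+\infty$, and $\Phi\to1$ when $T\to\infty$ with
$k\leq\log_2T-4\log_2\log_2T$.

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:approx} and
Lemma~\ref{lem:mesh}(b).

\medskip
\noindent\emph{Lower bounds with overlap.}
Let $N=2^{k+1}$, and let $w$ be uniform on
\begin{equation}\label{eq:grid}
\eta_j=\frac14+\frac j{2N},\qquad 1\leq j\leq N.
\end{equation}
A law in $\cK_k$ has at most $N/2$ subset sums. So at least half of the disjoint
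intervals $(\eta_j-\frac1{2N},\eta_j]$ contain none, and \eqref{eq:deficit}
holds with $\delta=1/(4N)=2^{-k-3}$. The counter has overlap $1/4$ and
$\mu\leq3/4$. Since $R\geq T/3$, we get
$R\delta^2/(8\mu)\geq T4^{-k}/1152$. Lemma~\ref{lem:counter}(c) gives the
exponential bound.

For the other bound, use the same counter with the nondecreasing outcome
\[
y(x)=\min\Bigl\{1,\max\Bigl\{0,\frac12+\frac{x-R\mu}{8\sqrt R}\Bigr\}\Bigr\}.
\]
Put $\varphi(s)=\E\,y(\Bin(R,s))$ and $\delta'=\min\{\delta,R^{-1/2}\}$. Parts
(a) and (b) of Lemma~\ref{lem:counter} give
$\hi-\hi_{\cK_k}\geq\varphi(\mu)-\varphi(\mu-\delta')$. We have
\[
\varphi'(s)=R\,\E[y(W+1)-y(W)],\qquad W\sim\Bin(R-1,s).
\]
For $s\in[\mu-\delta',\mu]$, the mean of $W$ is within $2\sqrt R$ of $R\mu$, and
its variance is at most $R/4$. By Chebyshev's inequality, with probability at
least $3/4$ both $W$ and $W+1$ are within $4\sqrt R$ of $R\mu$. In this range
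$y$ has slope $1/(8\sqrt R)$, so $\varphi'(s)\geq3\sqrt R/32$. Therefore
\[
\hi-\hi_{\cK_k}\geq\frac3{32}\min\{1,\delta\sqrt R\}
\geq\frac1{150}\min\{1,\sqrt T\,2^{-k}\}.
\]

\medskip
\noindent\emph{Lower bound without overlap.}
We place the missing masses on a geometric scale with ratio slightly above
two. Put $\gamma=1/k$, $\omega=(2-\gamma)/(1-\gamma)$ and $\eta_j=\omega^{-j}$
for $0\leq j\leq k$. We claim that every $p\in\cK_k$ satisfies
\begin{equation}\label{eq:scale}
\fl{\eta_j}p<(1-\gamma)\eta_j\qquad\text{for some }1\leq j\leq k.
\end{equation}
Suppose not. We show by downward induction that $\tau_j<(1-\gamma)\eta_j$. This
holds for $j=k$, since $\tau_k=0$. Assume that it holds for some $j\geq1$. By
supposition, some set has mass in $[(1-\gamma)\eta_j,\eta_j]$. This set must
meet $\{1,\ldots,j\}$, so $p_j\leq\eta_j$. Hence
\[
\tau_{j-1}=p_j+\tau_j<(2-\gamma)\eta_j=(1-\gamma)\eta_{j-1}.
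\]
At $j=0$ we reach $1<1-\gamma$, which proves the claim.

Let $C=\sum_{j=1}^k\omega^j$ and $w_j=\omega^j/C$ for $1\leq j\leq k$. Then
$w_j\eta_j=1/C$ and $\mu=k/C$. By \eqref{eq:scale}, condition
\eqref{eq:deficit} holds with $\delta=1/(kC)$. Since
$\omega=2(1+\frac1{2k-2})$, we have $C\leq2\omega^k\leq2e\,2^k<6\cdot2^k$. Thus
\[
\frac{R\delta^2}{8\mu}=\frac R{8k^3C}\geq\frac T{144\,k^32^k},
\]
and Lemma~\ref{lem:counter}(c) completes the proof.
\end{proof}

\noindent The counter uses successor sets to protect its memory. The next
example has no successor restrictions. It is a survival model with two competing
events, and for fixed $k$ its number of states is logarithmic in the horizon.

\begin{proposition}[No successor restrictions]\label{prop:survival}
Let $J\geq k\geq1$ be integers. There is an instance with unrestricted successor
sets, at most $J+2$ states per stage and horizon at most $2^{J+2}$, such that
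\[
\lo\leq e^{-\sqrt{J/k}},\qquad\hi\geq1-e^{-\sqrt{J/k}},\qquad
[\lo_{\cK_k},\hi_{\cK_k}]\subseteq
\Bigl[\tfrac12-2\sqrt{k/J},\ \tfrac12+2\sqrt{k/J}\Bigr].
\]
\end{proposition}

\begin{proof}
Put $C=2^{J+1}-2$, $w_j=2^j/C$ for $1\leq j\leq J$, $R=\lceil C/\sqrt{kJ}\rceil$
and $T=2R$. Let $d\equiv1$. The states are $1,\ldots,J$ at even times and a
single state $\circ$ at odd times. After time $0$ there are also two states
$\bot,\top$, at which treatment $1$ is always given and the state never changes.
The initial law is $w$.

Even stages are confounded. At state $j$, treatment $1$ has probability
$1-2^{-j}$ and is observed to lead to $\circ$. Treatment $0$ leads to a uniform
element of $\{\circ,\bot,\top\}$. Odd stages are unconfounded, always use
treatment $1$, and send $\circ$ to a state drawn from $w$. The outcome is $0$ at
$\bot$, $1$ at $\top$, and $1/2$ elsewhere.

By Theorem~\ref{thm:AF}, the missing mass at the states $j$ may all be sent to
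$\top$, or all to $\bot$. Absorption then has probability
$\sum_jw_j2^{-j}=J/C$ in each round. Since $(1-J/C)^R\leq e^{-\sqrt{J/k}}$, the
first two claims follow. For $p\in\cK_k$, Lemma~\ref{lem:floor}(b) bounds the
absorption probability in a round by
\[
\frac1C\sum_{j=1}^J2^j\fl{2^{-j}}p
\leq\frac1C\sum_{u:\,p_u>0}p_u\sum_{j\geq1:\,2^j\leq1/p_u}2^j\leq\frac{2k}C.
\]
As $R\leq2C/\sqrt{kJ}$, the total probability of absorption is at most
$4\sqrt{k/J}$. The value differs from $1/2$ by at most half of this.
\end{proof}

\begin{remark}\label{rem:contract}
If an instance has both overlap $\rho$ and unrestricted successor sets, then
$\hi-\hi_\cU\leq g(\cU)/\rho$ at every horizon. To see this, let $V_t$ be the
upper value functions for $\cI$, and write $\osc V=\max V-\min V$. Always
$\osc V_t\leq\osc V_{t+1}\leq1$. At a confounded stage,
$V_t(s)=\ip\pi{V_{t+1}}+\eta\max V_{t+1}$, so
$\osc V_t\leq(1-\rho)\osc V_{t+1}$. Modify the maximizing transitions as in
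Theorem~\ref{thm:approx}. By telescoping, the value falls by at most
$g(p)\sum_t\osc V_{t+1}\leq g(p)/\rho$, where the sum is over confounded stages.
\end{remark}

\section{Backward Induction and Computational Hardness}\label{sec:hard}

\citet{AF2026} point out that their recursion can also be run on narrowed local
sets. The sharp local set under $\cU$ is $\bigcup_{p\in\cU}\cQ_p(c)$, which leads
to the following recursion. Write
\[
F_c(v;p)=\sup_{q\in\cQ_p(c)}\ip qv,\qquad F_c(v)=\sup_{p\in\cU}F_c(v;p).
\]
Set $V_T=y$. At a confounded stage set $V_t(s)=F_{c_{t,s}}(V_{t+1})$, and at any
other stage use $F_{c_{t,s}}(V_{t+1};p)$ with $p$ a point mass. The
\emph{cellwise bound} is
\[
\hi_\cU^{\,\mathrm{cell}}=\sum_sP(S_0=s)\,V_0(s).
\]
It is the supremum of $\E[Y]$ when each state may use its own confounder law, so
$\hi_\cU\leq\hi_\cU^{\,\mathrm{cell}}$. If $\cU$ consists of one known law,
Proposition~\ref{prop:rep} gives equality. In general, different states may
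favour different laws.

\begin{definition}[Conflict]
A \emph{test} $e=(c,v)$ consists of a cell with rational $\pi$ and $0<\eta<1$,
and a rational vector $v\in[0,1]^Z$. Its \emph{deficit} at $p\in\cU$ is
$D_e(p)=F_c(v)-F_c(v;p)\geq0$. A finite set $E$ of tests is a \emph{conflict}
for $\cU$ if $\inf_{p\in\cU}\sum_{e\in E}D_e(p)>0$.
\end{definition}

\noindent An instance is \emph{rational} if $P$ and $y$ are rational. As an
input, $P$ is given by the tables $P(S_0)$ and $P(A_t,S_{t+1}\mid S_t)$. The
class $\cU$ is fixed and is not part of the input.

\begin{theorem}[Sharp recursion or inapproximability]\label{thm:hard}
Let $\cU$ be any confounder class.
\begin{enumerate}[label=(\alph*)]
\item If $\cU$ has no conflict, then $\hi_\cU=\hi_\cU^{\,\mathrm{cell}}$ for
every rational instance.
\item If $\cU$ has a conflict, there is $\rho>0$ such that the following holds
for every fixed $\epsilon\in(0,1/2)$. Among rational instances with binary
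treatment, binary outcome and overlap $\rho$, it is NP-hard to distinguish
$\hi_\cU\geq1-\epsilon$ from $\hi_\cU\leq\epsilon$. Some of these instances have
$\hi_\cU\leq\epsilon$ and $\hi_\cU^{\,\mathrm{cell}}\geq1-\epsilon$.
\item Case (b) holds for $\cK_k$ whenever $k\geq2$, with $\rho=1/4$. It holds for
$\cH_h$ if and only if $0<h<2$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\noindent The constant answer $1/2$ is always within $1/2$ of $\hi_\cU$. In
case (b), unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm
guarantees a smaller constant error. The reduction uses successor sets and the
freedom of the confounder law to vary between stages.

\section{Numerical Example}\label{sec:example}

We return to the biomarker study in Section~5.2 of \citet{AF2026}. It has three
states and two stages, and only the first stage is confounded. For their maximin
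regime, the continuation values are $v=(0.75,0.50,0.40)$ and the unrestricted
lower bound is $0.525575$. The first-stage cells are as follows.

\begin{center}
\begin{tabular}{cccc}
\toprule
$s$ & $P(S_0=s)$ & $\eta$ & $\pi$\\
\midrule
0 & 0.2 & 0.4 & $(0.330,\,0.180,\,0.090)$\\
1 & 0.5 & 0.3 & $(0.350,\,0.280,\,0.070)$\\
2 & 0.3 & 0.1 & $(0.135,\,0.315,\,0.450)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Three levels.}
All three missing masses are subset sums of $(0.6,0.3,0.1)$. By
Lemma~\ref{lem:floor}(a), three levels generate the whole identified set of this
regime.

\paragraph{Two levels.}
Let $x\leq1/2$ be the smaller mass, and let $\Lambda_s(x)$ be the term
\eqref{eq:formula} at state $s$. Proposition~\ref{prop:formula} gives:
\begin{itemize}
\item $\Lambda_0(x)\geq\min\{0.2225\,(0.4-x),\,0.022\}$ on $[0,0.4]$, with
equality on $[0.37,0.4]$;
\item $\Lambda_1(x)=0$ on $[0.3,0.37]$, and
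$\Lambda_1(x)=0.03\,(x-0.37)/(x-0.3)$ on $[0.37,0.5]$;
\item $\Lambda_2(x)=0$ on $[0.1,0.5]$.
\end{itemize}
The sum $0.2\Lambda_0+0.5\Lambda_1+0.3\Lambda_2$ equals $0.001335$ at $x=0.37$,
and this is its minimum. Indeed, for $x\leq0.37$ the first term alone is at least
as large. On $[0.37,0.4]$ the sum is at least $0.0445(0.4-x)+0.15(x-0.37)$. For
$x\geq0.4$ the second term is at least $0.0045$. The sharp lower bound is
therefore $0.526910$. The improvement is small, as one expects with a single
confounded stage, but no binary confounder attains the original bound.

\paragraph{Known prevalence.}
If the confounder is binary with prevalence $0.1$, the same formula raises the
lower bound to $0.560425$. It also changes the choice of treatment at $s=1$.
There the standard treatment has $\pi=(0.225,0.060,0.015)$ and worst-case value
$0.65425$, against $0.5935$ for the intensive treatment. The disagreement between
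the maximin and plug-in rules that \citet{AF2026} found at this state
disappears.

\section{Conclusion}\label{sec:conclusion}

The bounds of \citet{AF2026} do not owe their sharpness to complicated latent
variables. Two bits of entropy per stage generate the entire identified set, and
a number of levels logarithmic in the horizon approximates it. The constant two
is optimal, and so are the leading constants $\frac12$ and $1$ in front of
$\log_2T$, with and without overlap. Below these thresholds a simplicity
assumption can remove almost all the uncertainty about a regime's value. For
every fixed $k\geq2$, and every entropy limit strictly between zero and two,
however, the improved bounds are NP-hard to approximate. Specifying the
confounder's law, such as the prevalence of a flare, restores sharp backward
induction.

Two questions remain. Without overlap, our bounds on the critical number of
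levels differ by $O(\log\log T)$. Also, the results of Section~\ref{sec:bounds}
remain valid if the unknown confounder law must be the same at all confounded
stages, since Theorem~\ref{thm:approx} uses a single law. We have not determined
the computational complexity of that variant.

\appendix

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

The reduction rests on the following lemma, which turns a conflict into a binary
choice shared by all states. We use the programs of
Section~\ref{subsec:program}.

\begin{lemma}[Two incompatible blocks]\label{lem:blocks}
Suppose that $\cU$ has a conflict $E$. There is $\delta>0$ such that, for every
$L\geq1$, one can define a \emph{$+$ block} and a \emph{$-$ block} with the
properties below. Each block lasts $L$ rounds, uses only cells of $E$ and a
counter in $\{0,\ldots,L\}$, and is either passed or failed. Put
$\beta=e^{-2L\delta^2}$.
\begin{enumerate}[label=(\roman*)]
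\item For each sign $\sigma$, some $p\in\cU$, used in all $L$ rounds with
suitable feasible transitions, makes the $\sigma$ block pass with probability at
least $1-\beta$.
\item For every sequence $p^1,\ldots,p^L\in\cU$, there is a sign whose block
passes with probability at most $\beta$, whatever the feasible transitions and
the preceding history.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $E$ by an inclusion-minimal conflict inside it. A single test has
$\inf_pD_e(p)=0$, so $|E|\geq2$. Split $E$ into nonempty sets $E_+$ and $E_-$.
For each sign $\sigma$, let $m_\sigma$ be the average of $F_c(v)$ over
$(c,v)\in E_\sigma$, and let $D_\sigma(p)$ be the average deficit over
$E_\sigma$. Minimality gives $\inf_pD_\sigma(p)=0$. Since $E$ is a conflict, there
is $\delta>0$ with
\begin{equation}\label{eq:conflict}
D_+(p)+D_-(p)\geq8\delta\qquad\text{for all }p\in\cU.
\end{equation}
Fix rational numbers $b_\sigma\in[m_\sigma-3\delta,m_\sigma-2\delta]$.

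Each round of a $\sigma$ block draws a fresh test $(c,v)$ uniformly from
$E_\sigma$ and obtains $z$ from the cell $c$. The update then records a success
with probability $v(z)$. The block is passed if there are at least $Lb_\sigma$
successes. Under a law $p$, the supremum of the success probability in a round
is $m_\sigma-D_\sigma(p)$.

For (i), choose $p$ with $D_\sigma(p)\leq\delta/2$. For each test choose a
transition within $\delta/2$ of $F_c(v;p)$. The successes are then independent,
with probability at least $m_\sigma-\delta\geq b_\sigma+\delta$. Hoeffding's
inequality gives the claim.

For (ii), by \eqref{eq:conflict} some sign has
$L^{-1}\sum_rD_\sigma(p^r)\geq4\delta$. Given the history before its test is
drawn, round $r$ of that block succeeds with probability at most
$m_\sigma-D_\sigma(p^r)$. These constants average at most
$m_\sigma-4\delta\leq b_\sigma-\delta$. Comparison with independent Bernoulli
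variables and Hoeffding's inequality give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Part (a).}
Fix a rational instance and $\xi>0$. At a confounded stage $t$, choose a rational
vector $v$ with entries in $[0,1]$ and $\|v-V_{t+1}\|_\infty\leq\xi$. The cells of
this stage with $0<\eta<1$, each paired with the restriction of $v$, do not form
a conflict. So some $p^t\in\cU$ makes all their deficits at most $\xi$. The
feasible sets of the other cells do not depend on $p^t$. At each state, choose
$q_t(\cdot\mid s)\in\cQ_{p^t}(c_{t,s})$ within $\xi$ of $F_{c_{t,s}}(v;p^t)$. Then
\[
\ip{q_t(\cdot\mid s)}{V_{t+1}}\geq F_{c_{t,s}}(v)-3\xi\geq V_t(s)-4\xi.
\]
At unconfounded stages choose maximizing transitions. By
Proposition~\ref{prop:rep}, these choices give a law in $\cI_\cU$, and its value
is at least $\hi_\cU^{\,\mathrm{cell}}-4T\xi$. Let $\xi\to0$.

\medskip
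\noindent\emph{Part (b).}
Take a 3-CNF formula with variables $\zeta_1,\ldots,\zeta_n$ and $M$ clauses,
none of which contains both a variable and its negation. Put
$N=\lceil2M\ln(1/\epsilon)\rceil$. Choose $L=O(\log(N+1))$ so that
$\beta\leq\min\{1/6,\epsilon/N\}$ in Lemma~\ref{lem:blocks}.

The program runs $N$ epochs. Each epoch draws a fresh uniform clause and then runs
$n$ blocks. Block $i$ is a $-$ block if the clause contains $\neg\zeta_i$, and a
$+$ block otherwise. The epoch is \emph{survived} if block $i$ is passed for at
least one variable $\zeta_i$ that occurs in the clause. The outcome is $1$ if all
epochs are survived, and $0$ otherwise.

The memory holds the clause, the success counter, and two flags that record
survival of the current and of the earlier epochs. There are $NnL$ rounds. The
tests and the numbers $b_\sigma$ are rational constants depending only on $\cU$.
So the instance can be written down in polynomial time, and its overlap depends
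only on $E$.

Suppose that the formula has a satisfying assignment. During block $i$ of every
epoch, use the law from Lemma~\ref{lem:blocks}(i), with sign $+$ if $\zeta_i$ is
true and sign $-$ otherwise. Use the transitions from that lemma at states running
a block of this sign, and any feasible transitions elsewhere. Every clause has a
true literal, whose block is passed with probability at least $1-\beta$. Hence
$\hi_\cU\geq1-N\beta\geq1-\epsilon$.

Suppose that the formula is unsatisfiable, and fix any law in $\cI_\cU$. Its
sequence of confounder laws is not random, and in particular does not depend on
the clauses drawn. Fix an epoch. For each $i$, Lemma~\ref{lem:blocks}(ii)
supplies a sign for the rounds of block $i$. Declare $\zeta_i$ false if this sign
is $+$, and true if it is $-$. The block of every false literal is then passed
with probability at most $\beta$. Some clause has only false literals. It is
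drawn with probability at least $1/M$, and in that case the epoch is survived with
probability at most $3\beta\leq1/2$. This holds conditionally on the earlier
epochs, so
\[
\hi_\cU\leq\Bigl(1-\frac1{2M}\Bigr)^N\leq\epsilon.
\]

This proves NP-hardness. In the cellwise bound, each state may use the law suited
to the sign of its own block. Hence
$\hi_\cU^{\,\mathrm{cell}}\geq1-N\beta\geq1-\epsilon$ for every formula, and any
unsatisfiable formula gives the last assertion of (b).

\medskip
\noindent\emph{Part (c).}
For rational $\eta\in(0,1)$, let $e_\eta$ be the test with $Z=\{0,1\}$,
$\pi=(1-\eta,0)$ and $v(z)=z$. By Lemma~\ref{lem:floor}, $F_c(v;p)=\fl\eta p$. If
$\cU$ contains the two-point law with masses $\eta$ and $1-\eta$, then
\[
D_{e_\eta}(p)=\eta-\fl\eta p.
\]
For $\cK_k$ with $k\geq2$, the grid \eqref{eq:grid} is therefore a conflict, and
its missing masses lie in $[1/4,3/4]$. For $\cH_h$ with $1\leq h<2$, all two-point
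laws are available and the mesh is positive. The grid in the proof of
Theorem~\ref{thm:all} is then a conflict.

For $0<h<1$, choose $x\in(0,1/2)$ with $H_b(x)=h$, and positive rationals
$x_n\uparrow x$. The displayed formula applies to $e_{x_n}$ and $e_{x_n/2}$.
Suppose that none of these pairs is a conflict. Then there are laws in $\cH_h$
with events $B_n$ and $B_n'$ whose probabilities tend to $x$ and $x/2$. The pair
of indicators of these events has entropy at most $h$. Along a subsequence, its
law converges to that of a pair $(I,I')$ with means $x$ and $x/2$ and with
$H(I,I')\leq h=H(I)$. Then $I'$ is a function of $I$. This is impossible, since
$x/2\notin\{0,x,1-x,1\}$.

Finally, $\cH_0$ contains only point masses, so all its deficits vanish. For
$h\geq2$, the geometric law generates the whole Manski set at every cell, by
Lemmas~\ref{lem:floor}(a) and~\ref{lem:mesh}(c), so all deficits vanish at that
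law. Neither case has a conflict.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alvarez and Ferrando(2026)]{AF2026}
A.~Alvarez and S.~E. Ferrando.
Sharp causal bounds for dynamic treatment regimes.
arXiv:2609.06397, 2026.

\bibitem[Bruns-Smith(2021)]{BrunsSmith2021}
D.~Bruns-Smith.
Model-free and model-based policy evaluation when causality is uncertain.
In \emph{Proceedings of ICML}, PMLR 139:1116--1126, 2021.

\bibitem[Bruns-Smith and Zhou(2023)]{BrunsSmithZhou2023}
D.~Bruns-Smith and A.~Zhou.
Confounding-robust fitted-Q-iteration under observed Markovian marginals.
arXiv:2302.00662, 2023.

\bibitem[Ding and VanderWeele(2016)]{DingVanderWeele2016}
P.~Ding and T.~J. VanderWeele.
Sensitivity analysis without assumptions.
\emph{Epidemiology}, 27:368--377, 2016.

\bibitem[Iyengar(2005)]{Iyengar2005}
G.~N. Iyengar.
Robust dynamic programming.
\emph{Mathematics of Operations Research}, 30:257--280, 2005.

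\bibitem[Jiang et~al.(2023)]{Jiang2023}
Z.~Jiang, L.~Wei, and M.~Kocaoglu.
Approximate causal effect identification under weak confounding.
arXiv:2306.13242, 2023.

\bibitem[Jun and Zincenko(2026)]{JunZincenko2026}
S.~J. Jun and F.~Zincenko.
Sensitivity analysis for the average treatment effect under discrete unobserved
confounders.
arXiv:2606.22255, 2026.

\bibitem[Kakeya(1914)]{Kakeya1914}
S.~Kakeya.
On the partial sums of an infinite series.
\emph{Science Reports of the T\^ohoku Imperial University}, 3:159--164, 1914.

\bibitem[Knuth and Yao(1976)]{KnuthYao1976}
D.~E. Knuth and A.~C. Yao.
The complexity of nonuniform random number generation.
In \emph{Algorithms and Complexity: New Directions and Recent Results}.
Academic Press, 1976.

\bibitem[Li and Pearl(2022)]{LiPearl2022}
A.~Li and J.~Pearl.
Bounds on causal effects and application to high dimensional data.
In \emph{Proceedings of AAAI}, 2022.

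\bibitem[Li(2021)]{Li2021}
C.~T. Li.
Efficient approximate minimum entropy coupling of multiple probability
distributions.
\emph{IEEE Transactions on Information Theory}, 67, 2021. arXiv:2006.07955.

\bibitem[Lusena et~al.(2001)]{Lusena2001}
C.~Lusena, J.~Goldsmith, and M.~Mundhenk.
Nonapproximability results for partially observable Markov decision processes.
\emph{Journal of Artificial Intelligence Research}, 14:83--103, 2001.

\bibitem[Manski(1990)]{Manski1990}
C.~F. Manski.
Nonparametric bounds on treatment effects.
\emph{American Economic Review}, 80:319--323, 1990.

\bibitem[Nilim and El~Ghaoui(2005)]{NilimElGhaoui2005}
A.~Nilim and L.~El~Ghaoui.
Robust control of Markov decision processes with uncertain transition matrices.
\emph{Operations Research}, 53:780--798, 2005.

\bibitem[Papadimitriou and Tsitsiklis(1987)]{PapadimitriouTsitsiklis1987}
C.~H. Papadimitriou and J.~N. Tsitsiklis.
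The complexity of Markov decision processes.
\emph{Mathematics of Operations Research}, 12:441--450, 1987.

\bibitem[Robins(1986)]{Robins1986}
J.~M. Robins.
A new approach to causal inference in mortality studies with a sustained
exposure period.
\emph{Mathematical Modelling}, 7:1393--1512, 1986.

\bibitem[Rosenbaum and Rubin(1983)]{RosenbaumRubin1983}
P.~R. Rosenbaum and D.~B. Rubin.
Assessing sensitivity to an unobserved binary covariate in an observational
study with binary outcome.
\emph{Journal of the Royal Statistical Society B}, 45:212--218, 1983.

\bibitem[Wiesemann et~al.(2013)]{Wiesemann2013}
W.~Wiesemann, D.~Kuhn, and B.~Rustem.
Robust Markov decision processes.
\emph{Mathematics of Operations Research}, 38:153--183, 2013.

\bibitem[Zhang and Bareinboim(n.d.)]{ZhangBareinboim}
J.~Zhang and E.~Bareinboim.
Eligibility traces for confounding robust off-policy evaluation.
Technical Report R-105, Causal Artificial Intelligence Lab, Columbia University.

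\end{thebibliography}

\end{document}
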